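# Distribution-free convexity testing is easy in the plane and hard in four dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of testing whether a function $f:[n]^d\to\mathbb R$ is convex when distance is measured under an unknown distribution, as in PAC learning. For $d=2$ we give a one-sided tester that uses $O(1/\varepsilon)$ samples and $O(\varepsilon^{-1}\log^8 n)$ queries. For every $d\ge4$ we show that $n^{\Omega(d)}$ queries and samples are necessary, even with adaptivity and two-sided error. The tester is built on local access to the lower convex envelope of a discrete function.

## 1 Introduction

In distribution-free testing, a learner draws points from an unknown distribution $\mathcal D$ and queries an unknown function $f$ at points of her choice. She must decide whether $f$ belongs to a given hypothesis class, or whether every member of the class errs with probability at least $\varepsilon$ under $\mathcal D$. This is the decision version of PAC learning with membership queries [8, 9]. It asks whether a modelling assumption can be checked more cheaply than the model can be learned.

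Convexity is one of the most common such assumptions, and the possible saving is large. The function $\|x\|^2+\xi(x)$ is convex on $[n]^d$ for every $\xi:[n]^d\to\{0,1\}$, so learning takes $\Omega(n^d)$ queries. In contrast, Belovs, Blais and Bommireddi [1] gave distribution-free testers with polylogarithmically many queries for the line $[n]$ and the stripe $[3]\times[n]$.

Their results stop short of the plane. For monotonicity, polylogarithmic distribution-free testers exist in every fixed dimension [9], and it is natural to ask whether the same holds for convexity. We show that it holds in the plane and fails in general:

1. Convexity on $[n]^2$ can be tested under every unknown distribution with $O(1/\varepsilon)$ samples and $O(\varepsilon^{-1}\log^8n)$ queries. The values of $f$ are arbitrary reals, and a convex function is never rejected.
2. For every $d\ge4$ and all large $n$, the complexity of distribution-free testing with $\varepsilon=1/4$ is $n^{\Theta(d)}$. From dimension four on, testing is at most polynomially cheaper than reading the whole function.

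**What is left open?** Our methods do not decide the case $d=3$. We have not optimized the exponents. The lower bound relies on $\mathcal D$ being unknown and says nothing about the uniform distribution.

### 1.1 Prior work

Parnas, Ron and Rubinfeld [15] tested convexity on the line with $O(\varepsilon^{-1}\log n)$ queries under the uniform distribution, and asked about higher dimensions. The closest work to ours is [1]. Its distribution-free testers make $O(\varepsilon^{-1}\log n)$ queries on the line and $O(\varepsilon^{-1}\log^2n)$ on the stripe. It also proves an adaptive lower bound of $\Omega(\log n)$ on the line and a non-adaptive one of $\Omega((n/d)^{d/2})$ on $[n]^d$. The upper bound it records for the plane is $O(n)$, for the uniform distribution [2].

The two open problems of [1] ask whether the plane can be tested with polylogarithmically many queries, and whether exponential dependence on $d$ is necessary. Our first result gives the former bound in the stronger distribution-free model. Our second answers the distribution-free version of the latter question.

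Convexity has also been tested in Gaussian space, for sets [4] and for functions [7]. The distribution-free lower bounds of [3] apply to testers that only see labelled samples.

We borrow several techniques. The stripe tester of [1] evaluates a convex envelope by minimization, and our treatment of a single column is a form of their line test. Hazan and Li [10] place a bounded-resolution grid inside a shrinking ellipsoid, and use envelopes and extrapolation to exclude dips between queried points. We combine such grids with Lenstra's branching [13] and parametric search [14]. Integer minimization by comparisons in fixed dimension is known [16], and we include a short planar proof. Our lower bound uses the lifting of point–line incidences from Erickson's work on halfspace emptiness [6], and hides violations behind the birthday bound as Halevy and Kushilevitz do [9]. The incidence configuration is Elekes's grid [5].

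### 1.2 Paper structure

Section 2 fixes the model, and Section 3 explains why the natural reduction to one dimension fails. Section 4 develops local access to envelopes. Section 5 states the algorithm and both theorems. Section 6 proves the main lemma, and Section 7 proves the lower bound.

## 2 Preliminaries

Let $[n]=\{0,\dots,n-1\}$ with $n\ge2$. A function on a subset of $[n]^d$ is *convex* if it extends to a convex function on $\mathbb R^d$. Equivalently, each point $x$ of its domain has a *supporting plane*: an affine $P$ with $P\le f$ on the domain and $P(x)=f(x)$.

We say that $f$ is *$\varepsilon$-far* under $\mathcal D$ if $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]\ge\varepsilon$ for every convex $g$. A *distribution-free $\varepsilon$-tester* samples from $\mathcal D$ and adaptively queries $f$ on $[n]^d$. For every $\mathcal D$, it must accept convex functions and reject $\varepsilon$-far ones, each with probability at least $2/3$. We count only samples and queries. Reading $f$ at a sample counts as a query.

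We use two classical facts about a convex body $Q\subset\mathbb R^2$. Ellipses are dilated about their centers.

* **John's theorem [12].** There is an ellipse $J$ with $J\subseteq Q\subseteq 2J$.
* **Flatness [11].** If $Q$ contains no integer point, then $\langle a,\cdot\rangle$ varies by at most $3$ over $Q$ for some nonzero $a\in\mathbb Z^2$.

## 3 The insufficiency of one-dimensional tests

This section is informal and is not used in the proofs.

We want a cheap check, run at a single sample, such that $f$ is convex on the set of all points that would pass it. Each point $x$ will compute a plane $P_x$. Any two passing points must then satisfy $f(y)\ge P_x(y)$, although neither knows the other. Since $\mathcal D$ is arbitrary, the check must be cheap at every point.

Let $b$ be the vertical slope of $P_x$. Minimizing $f(i,t)-bt$ over $t$ gives, for a convex function of two real variables, a convex function of $i$. If both points ran a line test on this function, we would be done. But $y$ does not know $b$. If $y$ is the apex of a cone, polynomially many planes pass through it, and a violation could be confined to any one of them.

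We divide the work between the two points:

1. When the graph stays about equally close to $P_x$ on both sides of $y$, the valley of $f-P_x$ passes $y$ almost in a straight line. Valleys of different slopes cannot cross, so $y$ can find the relevant slopes by binary search.
2. When the graph rises sharply away from $P_x$, it is the task of $x$ to find the column where this happens. There can be many such columns, but only polylogarithmically many matter. At the others, $b$ can be rounded to a number that both points know.

## 4 Envelopes of discrete convex functions

### 4.1 Slopes and profiles

Let $g:[n]^2\to\mathbb R$ be convex, and let $K=[0,n-1]^2$. The *lower convex envelope* $G$ is the largest convex function on $K$ that is at most $g$ on the grid. It equals $g$ on the grid, and it is affine on each cell of a subdivision of $K$ into lattice polygons.

A *column* is a value $c\in[n]$ of the first coordinate. The breakpoints of $G(c,\cdot)$ are rationals with denominator less than $n$. Hence **each of its linear pieces has length at least $n^{-2}$.**

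**Definition 4.1.** For $0\le t<n-1$, the *slope* $\sigma_c(t)$ is the right derivative of $G(c,\cdot)$ at $t$. For $t\ge n-1$ it is the slope of the last piece. The *profile* of $g$ is
$$\varphi(c,\beta)=\min_{0\le t\le n-1}\{G(c,t)-\beta t\}.$$

The following properties are immediate.

* **(P1)** $\varphi(\cdot,\beta)$ is convex, and $\varphi(i,\beta)\le g(i,j)-\beta j$.
* **(P2)** $\varphi(c,\cdot)$ is concave and piecewise linear. Its derivative, where it exists, is minus the minimizing $t$. If $\beta<\beta'$, every minimizer for $\beta$ is at most every minimizer for $\beta'$.
* **(P3)** For $\sigma_c(t)<\beta<\sigma_c(t+h)$, the minimizers lie in $[t,t+h]$. If $h<n^{-2}$, no slope of column $c$ lies strictly between these two slopes, and $\varphi(c,\cdot)$ is affine between them.

Let $N$ be the least power of two with $N\ge n$, and let $h_0=1/(2N^2)$.

**Definition 4.2.** The procedure $\mathrm{Locate}(c,\beta)$ evaluates $\sigma_c(0)$ and $\sigma_c(N)$, and then bisects $[0,N]$ down to length $h_0$. At each step it evaluates $\sigma_c$ at the midpoint. It keeps the upper half if that value is at most $\beta$, and the lower half otherwise. The $O(\log n)$ evaluated slopes are its *pivots*.

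By (P3), the pivots include a slope of column $c$ that is nearest to $\beta$.

### 4.2 Local computation

**Theorem 4.3 (Envelope computation).** There are deterministic procedures that, given query access to a convex $g$, compute

* $\varphi(c,\beta)$ with $O(\log^2n)$ queries;
* a slope $\sigma_c(t)$, or a supporting plane at a grid point, with $O(\log^3n)$ queries;
* the largest minimizer of $G(c,t)-\beta t$ with $O(\log^4n)$ queries.

The proof rests on a minimization routine.

**Lemma 4.4.** A minimizer of a convex $g$ on $[n]^2$ can be found deterministically with $O(\log n)$ comparisons between its values.

*Proof.* Order $K$ by the value of $G$, breaking ties lexicographically. Call an initial segment of this order a *section*. Sections are convex.

We maintain an ellipse $E$ containing a section $S_0$, where $S_0$ contains a grid point and a translate of $\frac16E$. In particular, $E$ contains a grid minimizer. Initially $S_0=K$ and $E$ is its circumscribed disc. In each step we use coordinates in which $E$ is the unit disc. Put $\rho=1/144$ and $\eta=\rho/8$.

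Suppose that some disc of radius $\eta$ contains no lattice point. By flatness, the lattice points of $E$ lie on $O(1)$ lines, and we finish by binary search on each.

Otherwise, choose a net of $O(1)$ lattice points such that each point of $E$ is within $2\eta$ of one of them. Comparing support functions gives:

> $(*)$ For a disc of radius $r\ge4\eta$ inside $E$, the convex hull of the net points in it contains the concentric disc of radius $r-4\eta$.

Sort the net points that lie in $K$. Take the shortest prefix whose convex hull $Q$ contains a disc of radius $\rho$, and let $a$ be the center of that disc. Let $S$ be the section ending at the last point of the prefix. Three applications of $(*)$ give the following.

* The prefix exists and $S\subseteq S_0$, since $1/6-4\eta\ge\rho$.
* $S$ contains no disc of radius $2\rho$. The last point of $S$ is an extreme point of $S$, so otherwise a shorter prefix would suffice.
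* $S\subseteq\{2q-a:q\in Q\}$. Indeed, for $w\in S$ the disc of radius $\rho/2=4\eta$ about $(a+w)/2$ lies in $S$, so its center lies in $Q$.

Choose an ellipse $J$ with $J\subseteq Q\subseteq 2J$. Then $J\subseteq S\subseteq6J$, so $6J$ can replace $E$. The semi-axes of $J$ are at most $1$ and $2\rho$, so the area is multiplied by at most $72\rho=1/2$.

If every translate of $\eta E$ contains a lattice point, then $\eta E$ has area at least $1$ in the original coordinates. Hence there are $O(\log n)$ steps. ∎

*Proof of Theorem 4.3.* For $w\in K$ define
$$\gamma(u)=\min_{z\in[n]^2}\{g(z)-\langle u,z-w\rangle\}.$$
We show how to maximize $\gamma$ over a $k$-dimensional affine subspace of $\mathbb R^2$ with $O(\log^{k+1}n)$ queries.

Begin by querying the corners of $K$. Let $\tilde\gamma\ge\gamma$ be the same minimum taken over the points queried so far. It is concave, piecewise linear and bounded above. Let $v$ be the largest value of $\gamma$ evaluated so far, initially $-\infty$. The set $V=\{u:\tilde\gamma(u)>v\}$ is convex and only shrinks. It suffices to *clear* the given subspace $A$, meaning to make $V\cap A$ empty while evaluating $\gamma$ only on $A$.

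If $A$ is a point, evaluate $\gamma$ there by Lemma 4.4. Otherwise, simulate that lemma on $g-\langle u,\cdot\rangle$ for all $u\in V\cap A$ at once, stopping if this set becomes empty. After two queries, a comparison is the sign of a known affine function of $u$. If this function is not constant on $A$, recursively clear its zero set in $A$. Its sign is then constant on the convex set $V\cap A$, and the simulation continues.

At the end, one queried point is a minimizer for every $u\in V\cap A$, so $\gamma=\tilde\gamma$ there. Evaluating $\gamma$ at a maximizer of $\tilde\gamma$ on $A$ now clears $A$. Each dimension multiplies the cost by $O(\log n)$.

For $A=\mathbb R^2$ the maximum is $G(w)$, and a maximizer is the gradient of a supporting plane at $w$. For $w=(c,0)$ and $A=\mathbb R\times\{\beta\}$ the maximum is $\varphi(c,\beta)$. A slope takes two values of $G$, since the possible breakpoints are known. The largest minimizer is found by binary search over the at most $n^3$ possible breakpoints. ∎

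Each call to these procedures starts afresh. Two calls with the same arguments on the same function therefore return the same answer, whether or not that function is convex.

## 5 Algorithm and statement of results

### 5.1 The algorithm

A *frame* is a triple of columns
$$(c_0,c_1,c_2)=(c-2r,\;c-r,\;c+2r),$$
where $r\ge1$ is a power of two and $c$ is a multiple of $r$. It *serves* the columns $c\le i<c+r$. To *probe* it at $\beta$ is to evaluate $\varphi(c_k,\beta)$ for $k=0,1,2$.

To *bisect column $i$*, start with the integer interval $[n]$. Split the current interval in the middle, between $m$ and $m+1$, query $(i,m)$ and $(i,m+1)$, and keep one half. Repeat until one point remains.

All slopes, profiles and planes below are obtained by running the procedures of Theorem 4.3 on $f$.

**Algorithm 1: CheckPlane$(x,P)$.** Write $x=(x_1,x_2)$, $P(i,j)=\pi(i)+bj$, and $\psi(i)=\varphi(i,b)-\pi(i)$.

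1. Run $\mathrm{Locate}(\ell,b)$ for every column $\ell=2^k(\lfloor x_1/2^k\rfloor+1)$ with $k\ge0$. Let $\Pi$ be the set of all their pivots.
2. Let $\Theta$ consist of $0$ and all numbers $2^k|b-s|$ with $s\in\Pi$, $k\in\mathbb Z$ and $(8n^6)^{-1}\le2^k\le6n$.
3. For each $\theta\in\Theta$, find by binary search the last column $i\ge x_1$ with $\psi(i)\le\theta$. Let $Z$ consist of these columns, $x_1$, and $n-1$.
4. Bisect every column $i$ within distance $3$ of $Z$. Keep the lower half exactly when $f(i,m+1)-f(i,m)\ge b$.
5. For every frame with $\mathrm{dist}(c,Z)\le9r$, run $\mathrm{Locate}(c_1,b)$. Probe the frame at the resulting pivots and at all of $\Pi$.

**Algorithm 2: CheckPoint$(y)$.** Write $y=(i,j)$. Bisect column $i$, always keeping the half that contains $j$. Then do the following for every frame that serves $i$.

1. Put $p=(i-c_1)/(3r)\in[1/3,2/3)$. For $t\in[0,N]$, let $v(t)$ be the largest minimizer of $t'\mapsto G(c_2,t')-\sigma_{c_1}(t)\,t'$, and define $\chi(t)=(1-p)t+p\,v(t)$.
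2. For each $h\in\{N,N/2,\dots,2h_0\}$, find by binary search all multiples $t$ of $h$ in $[0,N)$ that satisfy
$$\chi(t)\le j+18h\qquad\text{and}\qquad\chi(t+h)\ge j-18h.\tag{1}$$
3. Evaluate $\sigma_{c_1}$ at $0$, at $N$, and at $t,\ t+h/2,\ t+h$ for each pair $(t,h)$ found. Let $\mathcal B$ be the set of these slopes.
4. Run $\mathrm{Locate}(2^k\lfloor c_1/2^k\rfloor,\beta)$ for all $\beta\in\mathcal B$ and $1\le 2^k\le N$. Probe the frame at the resulting pivots and at all of $\mathcal B$.

**Algorithm 3: the tester.** Draw $\lceil2/\varepsilon\rceil$ samples, and run the following *check* at each sample $x$.

1. Query $x$ and compute a supporting plane $P_x$ at $x$.
2. Run CheckPlane$(x,P_x)$ and CheckPoint$(x)$.
3. Repeat step 2 with $f$, $x$ and $P_x$ reflected by $i\mapsto n-1-i$.

The check fails as soon as the values it has seen have no convex extension. Otherwise $x$ *passes*. Accept if every sample passes.

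### 5.2 Statement of the main theorems

**Theorem 5.1 (The plane).** Algorithm 3 is a distribution-free $\varepsilon$-tester for convexity on $[n]^2$. It uses $O(1/\varepsilon)$ samples and $O(\varepsilon^{-1}\log^8n)$ queries, and it never rejects a convex function.

**Theorem 5.2 (Four or more dimensions).** For $d\ge4$ and $n\ge10^7$, every distribution-free $\frac14$-tester for convexity on $[n]^d$ uses at least
$$\tfrac1{10}\,\bigl(n/10^7\bigr)^{\lfloor d/4\rfloor/18}$$
samples and queries in total.

### 5.3 Query complexity

Until it fails, a check runs exactly as it would on some convex function. So it suffices to count queries for convex $f$. In that case $\psi$ is convex, nonnegative and zero at $x_1$. It is therefore nondecreasing to the right of $x_1$, which justifies the binary search in CheckPlane.

In CheckPlane, $|\Pi|=O(\log^2n)$ and $|Z|=O(\log^3n)$. Step 5 dominates the cost. It treats $O(\log^4n)$ frames with $O(\log^4n)$ queries each.

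In CheckPoint, $v$ is nondecreasing, so $\chi(t')-\chi(t)\ge(t'-t)/3$ for $t'\ge t$. For each $h$, the solutions of (1) are thus consecutive multiples of $h$, and there are at most $110$ of them. Hence $|\mathcal B|=O(\log n)$, and each of the $O(\log n)$ frames costs $O(\log^6n)$ queries.

A check therefore makes $O(\log^8n)$ queries.

### 5.4 Proof of Theorem 5.1

Soundness follows from the next lemma, which is proved in Section 6.

**Lemma 5.3 (Support).** For any $f$, if $x$ and $y$ both pass, then $f(y)\ge P_x(y)$.

If $f$ is convex, every point passes. Suppose that $f$ is $\varepsilon$-far, and let $X$ be the set of passing points. This set is well defined because the check is deterministic. If $X$ is empty, the tester rejects. Otherwise, by Lemma 5.3, the convex function $\max_{x\in X}P_x$ agrees with $f$ on $X$. Hence $\mathcal D(X)\le1-\varepsilon$, and the tester accepts with probability at most $e^{-2}<1/3$. ∎

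## 6 Analysis and proof of the support lemma

Write $y=(i,j)$ and $P=P_x$. Suppose for contradiction that $f(y)<P(y)$. By reflection we may assume $i\ge x_1$.

Let $g_x$ and $g_y$ be convex functions on the grid that agree with $f$ on the queries of the respective checks. We call them the *views* of $x$ and $y$. Every call made by a check returns the correct answer for its view. In particular, $P\le g_x$. The views may differ, but they agree on every quantity that both checks compute. Below, $\psi$ always refers to the view of $x$.

The proof has five steps. We find a frame used by both checks and compare the views on it. We then follow the search of $x$ for $b$ as long as $y$ keeps up. This yields an approximation of $b$ known to both, which we finally round to a much better one.

**Step 1: a common frame.** Suppose first that $\mathrm{dist}(i,Z)\le3$. Then both checks bisect column $i$. If they always keep the same half, then $x$ queries $y$, contradicting $P\le g_x$. Otherwise, consider the first split at which they differ. At the two points queried there, $f-P$ is nonnegative and does not decrease in the direction of $j$. Convexity of $g_y$ gives $f(y)\ge P(y)$, again a contradiction.

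So there is a power of two $r\ge1$ with $4r\le\mathrm{dist}(i,Z)<8r$. Put $c=r\lfloor i/r\rfloor$. The interval $[c_0,c_2]$ contains $i$ and avoids $Z$, so $x_1<c_0$ and $c_2<n-1$. Also $\mathrm{dist}(c,Z)\le9r$. Hence both checks use this frame.

Write $\psi_k=\psi(c_k)$. Then $0\le\psi_0\le\psi_1\le\psi_2$. Since $[c_1,c_2]$ avoids $Z$,
$$\Theta\cap[\psi_1,\psi_2)=\emptyset.\tag{2}$$

**Step 2: comparing the views.** Put $\kappa=(i-c_1)/r\in[1,2)$. In either view, define
$$\begin{aligned}
Y(\beta)&=f(y)-\beta j,\\
L(\beta)&=(1+\kappa)\varphi(c_1,\beta)-\kappa\,\varphi(c_0,\beta),\\
U(\beta)&=(1-p)\varphi(c_1,\beta)+p\,\varphi(c_2,\beta).
\end{aligned}$$
Thus $L$ extrapolates the profile to column $i$, and $U$ interpolates it.

Call $\beta$ *shared* if both checks probe the frame at $\beta$. At a shared value, the views agree on $L$ and $U$. Applying (P1) to $g_y$ gives
$$L(\beta)\le Y(\beta)\quad\text{and}\quad L(\beta)\le U(\beta)\qquad\text{for every shared }\beta.\tag{3}$$

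Our assumption says that $Y(b)<\pi(i)$. In the view of $x$ we have $L(b)=\pi(i)+(1+\kappa)\psi_1-\kappa\psi_0$. Therefore, in that view,
$$Y(b)-L(b)<-\psi_1\le0.\tag{4}$$
By (P2), the derivative of $Y-L$ is $-j+(1+\kappa)v_1-\kappa v_0$, where $v_k\in[0,n-1]$ is the minimizer in column $c_k$. In particular, $Y-L$ is $3n$-Lipschitz.

Write $\sigma=\sigma_{c_1}$. For $\beta>\sigma(N)$ we have $v_1=n-1$, so the derivative is nonnegative. For $\beta<\sigma(0)$ we have $v_1=0$, so it is nonpositive. Both $\sigma(0)$ and $\sigma(N)$ are shared. Hence (3) and (4) force $\sigma(0)<b<\sigma(N)$.

**Step 3: the descent.** Every interval $[t,t+h]$ visited by $\mathrm{Locate}(c_1,b)$ now satisfies $\sigma(t)\le b<\sigma(t+h)$. Call such an interval *reached* if $y$ evaluates $\sigma$ at both of its endpoints in step 3 of CheckPoint. The two slopes are then shared. The interval $[0,N]$ is reached.

Let $[t,t+h]$ be the shortest reached interval, and put
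$$b_0=\sigma(t),\qquad b_1=\sigma(t+h),\qquad\delta=\min(b-b_0,\;b_1-b).$$
For a function $F$, let $\langle F\rangle$ be the average of $F(b_0)$ and $F(b_1)$ with the weights for which $b_0,b_1$ average to $b$. Both weights are at least $\delta/(b_1-b_0)$.

In the view of $x$, concavity gives $\langle\varphi(c_k,\cdot)\rangle\le\pi(c_k)+\psi_k$. Let $e\ge0$ be the gap in this inequality for $k=1$. By (P2) and (P3), the derivative of $\varphi(c_1,\cdot)$ varies by at most $h$ on $(b_0,b_1)$. So the difference between this function and its chord is $h$-Lipschitz, and $e\le h\delta$.

We now have
$$\langle Y\rangle<\pi(i),\qquad\langle L\rangle\ge\pi(i)+\psi_1-3e,\qquad\langle U\rangle\le\pi(i)+\psi_2.$$
Together with (3), these give
$$0\le\langle Y-L\rangle<3e-\psi_1,\qquad0\le\langle U-L\rangle\le\psi_2+3e.\tag{5}$$
In particular $e>0$. Hence $\delta>0$, and (P3) gives $h\ge n^{-2}\ge2h_0$.

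We claim that $\psi_2>6h\delta$. Suppose not. Then both averages in (5) are at most $9h\delta$. By (3) and the bound on the weights, $Y-L$ and $U-L$ both lie in $[0,\,9h(b_1-b_0)]$ at $b_0$ and at $b_1$. So the mean derivative of $U-Y$ over $[b_0,b_1]$ has absolute value at most $18h$.

Now pass to the view of $y$. There the derivative of $U-Y$ is $j-(1-p)v_1-pv_2$. On $(b_0,b_1)$, properties (P2) and (P3) give $v_1\in[t,t+h]$ and $v_2\in[v(t),v(t+h)]$. So the derivative lies between $j-\chi(t+h)$ and $j-\chi(t)$.

It follows that $(t,h)$ satisfies (1), so $y$ also evaluates $\sigma(t+h/2)$. The next interval of $\mathrm{Locate}(c_1,b)$ is then reached, contrary to the choice of $h$. This proves the claim.

By the claim and (5), $\psi_2>6h\delta\ge6e>2\psi_1$. Let $b'$ be whichever of $b_0,b_1$ is nearer to $b$. We have shown that
$$\psi_2>2\psi_1,\qquad b'\in\mathcal B,\qquad|b-b'|=\delta\le n^2\psi_2.\tag{6}$$
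Since $0\in\Theta$, (2) also gives $\psi_1>0$.

**Step 4: a common pivot.** Let $\ell$ be the integer in $(x_1,c_1]$ divisible by the highest power of two, say $2^k$. It is the only multiple of $2^k$ in that interval. Therefore $x$ runs $\mathrm{Locate}(\ell,b)$ and $y$ runs $\mathrm{Locate}(\ell,b')$.

Work in the view of $x$, with envelope $G$. Column $c_1$ contains a segment of length at least $n^{-2}$ on which $G$ has slope $b'$. The points of this segment minimize $G(c_1,t)-b't$, so on it
$$G-P\le\psi_1+n|b-b'|\le2n^3\psi_2.$$
The function $G-P$ is convex, nonnegative and zero at $x$. The same bound therefore holds on the triangle spanned by $x$ and the segment.

This triangle meets column $\ell$ in a segment of length at least $n^{-3}$. At the midpoint of that segment, the slope of column $\ell$ is within
$$\Lambda=4n^6\psi_2$$
of $b$. Hence some pivot of $\mathrm{Locate}(\ell,b)$ is within $\Lambda$ of $b$. Let $s$ be the first such pivot.

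Since $|b-b'|\le\Lambda$, every earlier pivot compares in the same way with $b$ and with $b'$. So $s$ is also a pivot of $\mathrm{Locate}(\ell,b')$. Thus $s\in\Pi$, and $s$ is shared.

**Step 5: the contradiction.** By (3) at $s$, by (4), and by the Lipschitz bound on $Y-L$,
$$\frac{\psi_1}{3n}<|b-s|\le4n^6\psi_2.$$
Consider the numbers $2^k|b-s|$ that were placed in $\Theta$. The smallest is less than $\psi_2$, and the largest exceeds $\psi_1$. Take the first one that is at least $\psi_1$. Either it is the smallest, or it is less than $2\psi_1$, which is less than $\psi_2$ by (6). In both cases it lies in $[\psi_1,\psi_2)$, contradicting (2). ∎

## 7 Proof of the lower bound

Put $m=\lfloor d/4\rfloor$ and $M=\lfloor(n/25)^{1/3}\rfloor$. Then $M/36\ge(n/10^7)^{1/3}\ge1$. We use $m$ blocks of four coordinates. Our functions ignore any remaining coordinates, and our distributions set them to zero. In each block, translate the grid so that it contains $[-12M^3,12M^3]^4\cap\mathbb Z^4$. The notation of this section is independent of the preceding ones.

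### 7.1 A convex function with many incidences

For integers $1\le a\le M$ and $1\le b\le M^2$, define the *line*
$$\ell=\{(s,as+b):s\in\mathbb Z,\ |s|\le3M\}.$$
A *label* is a line, or a single point of a line. Let $\nu(s,t)=(s,t,s^2,st)$. For a label $\lambda$, let $F_\lambda$ be the convex hull of $\nu(\lambda)$. All these sets lie in the box spanned by the grid.

Expanding the squares shows that there are affine functions $H_\lambda$ on $\mathbb R^4$ with
$$t^2-H_\ell(\nu(s,t))=(t-as-b)^2,\qquad t^2-H_{\{p\}}(\nu(s,t))=\|(s,t)-p\|^2.$$
Define the convex function
$$g(z)=\max_\lambda\Bigl\{H_\lambda(z)+\tfrac1n\,\mathrm{dist}_\infty(z,F_\lambda)\Bigr\}.$$

**Lemma 7.1.** We have $g\ge H_\lambda$, with equality exactly on $F_\lambda$. For a point $p$ of any line, $\nu(p)\in F_\lambda$ if and only if $p\in\lambda$. For distinct lines, $F_\ell\cap F_{\ell'}=\nu(\ell\cap\ell')$.

*Proof.* Let $p=(s,t)$ be a point of a line. At $\nu(p)$, the term for $\lambda$ equals $t^2$ if $p\in\lambda$. Otherwise it is at most $t^2-1+(n-1)/n$. So $g(\nu(p))=t^2$, and this equals $H_\lambda(\nu(p))$ exactly when $p\in\lambda$. By convexity $g\le H_\lambda$ on $F_\lambda$, and by definition $g\ge H_\lambda$ everywhere, strictly off $F_\lambda$. This proves the first two statements.

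The function $H_\ell-H_{\ell'}$ vanishes on $F_\ell\cap F_{\ell'}$. It is nonnegative on $\nu(\ell)$ and vanishes there only on $\nu(\ell\cap\ell')$, which has at most one point. This proves the third. ∎

Each grid point of $\bigcup_\ell F_\ell$ therefore has a well-defined label. It is $\{p\}$ if the point is $\nu(p)$ for a point $p$ of a line. Otherwise it is the unique $\ell$ whose set $F_\ell$ contains the point.

Let $W$ be the set of grid points of $(\bigcup_\ell F_\ell)^m$. For $u\in W$ with labels $\lambda_1,\dots,\lambda_m$, put $\Phi(u)=\prod_kF_{\lambda_k}$. If $u'\in\Phi(u)$ is a grid point, then $\Phi(u')\subseteq\Phi(u)$.

Let $\eta$ be the least positive value taken on the grid by any of the functions $g-H_\lambda$. For $R\subseteq W$ define
$$f_R(u)=\sum_{k=1}^m g(u^k)+\eta\,\mathbf 1[u\in R].$$

**Lemma 7.2.** For any set $T$, the function $f_R$ with $R=\{u\in W:\Phi(u)\cap T=\emptyset\}$ is convex.

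*Proof.* At $u\notin R$, use a supporting plane of $f_\emptyset$. At $u\in R$, use the plane $u'\mapsto\eta+\sum_kH_{\lambda_k}(u'^k)$, where the $\lambda_k$ are the labels of $u$. All grid points of $\Phi(u)$ belong to $R$, so this plane equals $f_R$ on them. At the other grid points it is at most $f_\emptyset$, by the choice of $\eta$. ∎

### 7.2 Hidden triples

For a line $\ell$ with parameters $a,b$, let $A_\ell(s,r)=(s,\,as+b,\,r,\,ar+bs)$. This affine map sends $(s,s^2)$ to $\nu(s,as+b)$. It sends each integer pair with $s^2<r\le9M^2$ to a grid point with label $\ell$.

A *random triple* $(y,z,w)$ is drawn independently in each block, as follows. Choose a line $\ell$, integers $s,\alpha\in\{1,\dots,M\}$ and an integer $\beta\in\{3M^2+1,\dots,4M^2\}$, all independently and uniformly. In that block, set
$$y=A_\ell(s,s^2),\qquad z=A_\ell(\alpha,\beta),\qquad w=A_\ell(2\alpha-s,\,2\beta-s^2).$$
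Then $z=(y+w)/2$. In each block both $z$ and $w$ have label $\ell$, because $\alpha^2<\beta$ and $(2\alpha-s)^2<4M^2<2\beta-s^2\le8M^2$.

**Lemma 7.3.** Let $\theta=(36/M)^{m/2}$. Any rule that sees only $y$ guesses $\ell$ correctly in at least half of the blocks with probability at most $\theta$. The same holds for guessing $s$ from $z$ alone, or from $w$ alone.

*Proof.* The success probability of a rule is at most the number of possible observations, times the largest probability of a pair (observation, answer). In one block these quantities are bounded as follows.

| Observation | Answer | Possible observations | Probability of a pair |
|---|---|---|---|
| $y$ | $\ell$ | $2M^3$ | $M^{-4}$ |
| $z$ | $s$ | $M^6$ | $M^{-7}$ |
| $w$ | $s$ | $9M^6$ | $M^{-7}$ |

Fix a set $S$ of blocks and condition on the others. All guesses in $S$ are correct with probability at most $(9/M)^{|S|}$. A union bound over the at most $2^m$ sets with $|S|\ge m/2$ gives $\theta$. ∎

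### 7.3 Proof of Theorem 5.2

Suppose that a tester uses at most $q\ge1$ samples and at most $q$ queries, where $q^3\theta\le10^{-3}$. Draw $k=20q^2$ independent random triples $(y_i,z_i,w_i)$. Independently, mark one uniformly chosen point of each triple as *visible*.

**The convex instance.** Let $\mathcal D_{\rm yes}$ be the law of the visible point of a uniformly chosen triple. Let $f_{\rm yes}$ be the function of Lemma 7.2, where $T$ is the set of those $y_i$ that are visible.

**The far instance.** Let $\mathcal D_{\rm no}$ be the law of a uniformly chosen point of a uniformly chosen triple. Say that triple $i$ *claims* $u\in W$ if $y_i\in\Phi(u)$ and the label of $u$ equals the line of triple $i$ in at most $m/2$ blocks. Let $f_{\rm no}=f_R$, where $R$ is the set of unclaimed points of $W$. This instance does not depend on the marks.

Triple $i$ claims $y_i$ and does not claim $z_i$. Another triple $i'$ can claim $z_i$ only if $y_{i'}\in\Phi(z_i)$. In each block, once everything else is fixed, at most one value of the intercept $b$ of triple $i'$ allows this. So it has probability at most $M^{-2m}\le\theta$. By Markov's inequality, at least $3k/4$ of the $z_i$ are unclaimed, except with probability $4k\theta\le0.08$.

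The function $f_\emptyset$ is affine on $\Phi(z_i)$, which contains the whole triple. So whenever $z_i$ is unclaimed,
$$f_{\rm no}(z_i)>\tfrac12\bigl(f_{\rm no}(y_i)+f_{\rm no}(w_i)\bigr).$$
Every convex function differs from $f_{\rm no}$ at some point of each such triple. Hence $f_{\rm no}$ is $\frac14$-far under $\mathcal D_{\rm no}$ with probability at least $0.92$.

**Coupling the two runs.** Give both runs the same coins, and generate their samples from the same $q$ uniform indices of triples. In the far instance, return the visible point the first time an index occurs, and a fresh uniform point of the triple afterwards. Since the marks are independent of the far instance, these are independent samples from $\mathcal D_{\rm no}$. The two runs receive the same samples unless an index repeats, which has probability at most $q^2/(2k)=0.025$.

Now consider the query $u$ made at a fixed step of the run on the convex instance. It depends only on the coins, the indices, the marks and the visible points. If $f_{\rm yes}(u)\ne f_{\rm no}(u)$, then $u\in W$ and one of the following holds for some $i$.

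* The point $y_i$ is visible and lies in $\Phi(u)$, but triple $i$ does not claim $u$. Then the labels of $u$ give the line of triple $i$ in more than half of the blocks.
* The point $z_i$ or $w_i$ is visible, and triple $i$ claims $u$. The visible point determines the line $\ell$ of each block. In at least half of the blocks, the label of $u$ differs from $\ell$ and contains $(s,as+b)$. That label meets $\ell$ in exactly this point, so it reveals $s$.

Fix $i$, and condition on the coins, the indices, the marks and all other triples. Then $u$ is a function of the visible point of triple $i$, and Lemma 7.3 bounds the probability of the relevant event by $\theta$. So the functions disagree at some query of this run with probability at most $qk\theta\le0.02$.

The two acceptance probabilities therefore differ by at most $0.045$. But a correct tester accepts the convex instance with probability at least $2/3$, and the far instance with probability at most $1/3+0.08$. This is a contradiction.

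A tester must make at least one query, so we conclude that
$$q>\tfrac1{10}\,\theta^{-1/3}=\tfrac1{10}(M/36)^{m/6}\ge\tfrac1{10}\bigl(n/10^7\bigr)^{m/18}.\qquad∎$$

## References

[1] A. Belovs, E. Blais, A. Bommireddi. Testing convexity of functions over finite domains. SODA 2020. arXiv:1908.02525.

[2] O. Ben-Eliezer. Testing local properties of arrays. ITCS 2019.

[3] E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. STOC 2021.

[4] X. Chen, A. De, S. Nadimpalli, R. Servedio, E. Waingarten. Lower bounds for convexity testing. SODA 2025.

[5] G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*, 2002.

[6] J. Erickson. New lower bounds for halfspace emptiness. FOCS 1996.

[7] R. Ferreira Pinto Jr., C. Marcussen, E. Mossel, S. Nadimpalli. Learning and testing convex functions. arXiv:2511.11498, 2025.

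[8] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[9] S. Halevy, E. Kushilevitz. Distribution-free property-testing. *SIAM J. Comput.*, 2007.

[10] E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.

[11] C. Hurkens. Blowing up convex sets in the plane. *Linear Algebra Appl.*, 1990.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[13] H. W. Lenstra Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 1983.

[14] C. Norton, S. Plotkin, É. Tardos. Using separation algorithms in fixed dimension. *J. Algorithms*, 1992.

[15] M. Parnas, D. Ron, R. Rubinfeld. On testing convexity and submodularity. *SIAM J. Comput.*, 2003.

[16] S. Veselov, D. Gribanov, N. Zolotykh, A. Chirkov. A polynomial algorithm for minimizing discrete convic functions in fixed dimension. *Discrete Appl. Math.*, 2020.
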